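\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\re}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\mcal}[1]{\mathcal{#1}}
\newcommand{\lmd}{\lambda}
\newcommand{\eps}{\epsilon}
\newcommand{\pt}{\partial}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\CE}{CE}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Optimal Correlated Equilibria of Generic Polynomial Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider minimizing the social cost over the correlated equilibria of a game in which each of $N\ge2$ players chooses a number in $[0,1]$ and the costs are polynomials of total degree at most $d$. We determine the pairs $(N,d)$ for which generic coefficients make the optimal value algebraic. If $d=1$ or $(N,d)=(2,2)$, a generic game has a finitely supported optimal equilibrium, and its value is algebraic over the field generated by the coefficients. For every other pair, there is a nonempty open set of strongly convex games whose optimal equilibrium is unique and has infinitely many atoms. For almost every game in this set, the value is transcendental over that field. Hence no hierarchy of semidefinite programs with data algebraic over the coefficients has generic finite convergence, already for three players with quadratic costs.
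\end{abstract}

\maketitle

\section{Introduction}

Consider a game with $N\ge 2$ players. The $i$th player chooses $x_i\in[0,1]$ and minimizes a polynomial $f_i(x)$, where $x=(x_1,\ldots,x_N)$. Let $\mcal{G}_{N,d}$ be the space of tuples $f=(f_1,\ldots,f_N)$ of total degree at most $d$. A probability measure $\mu$ on $[0,1]^N$ is a {\it correlated equilibrium} (CE) \cite{Aumann,HS} if
\[
\int \big[f_i(\zeta(x_i),x_{-i})-f_i(x)\big]\,d\mu\ \ge\ 0
\]
for every $i$ and every Borel map $\zeta:[0,1]\to[0,1]$. Here $x_{-i}$ collects the other players' strategies. A mediator draws $x$ from $\mu$ and privately recommends $x_i$ to player $i$, who cannot gain by disobeying. The set $\CE(f)$ of all CEs is nonempty, convex and weak$^*$ compact \cite{HS,SPO}. Selecting the best CE is the convex problem
\begin{equation}\label{eq:main}
\val(f)\ \coloneqq\ \min_{\mu\in\CE(f)}\ \int (f_1+\cdots+f_N)\,d\mu .
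\end{equation}
We write $\Q(f)$ for the field generated by the coefficients of $f$. We write $\mcal{M}_k(f)$ for the set of moment vectors $(\int x^\alpha d\mu)_{|\alpha|\le k}$ with $\mu\in\CE(f)$.

Polynomial problems with generic coefficients can often be solved exactly by finitely many semidefinite programs. Nie \cite{Nie14} proved this for archimedean polynomial optimization. Nie and Tang \cite{NT} proved it for games: their Moment-SOS method finds all pure Nash equilibria of a generic polynomial game, or certifies that there is none. The algebraic degrees of such equilibria are studied in \cite{NRT}. The last section of \cite{NT} turns to equilibria that are measures, and rewrites mixed Nash equilibria in moment variables; see also \cite{LL,Parrilo,SOP08}. Among equilibria that are measures, CEs look best suited to convex methods. For finite games, (\ref{eq:main}) is a linear program.

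For polynomial games, Stein, Parrilo and Ozdaglar \cite{SPO} constructed semidefinite outer approximations of $\mcal{M}_k(f)$ that converge asymptotically. In \cite{SOP11} they showed that the zero-sum game with payoff $xy$ has extreme CEs of infinite support. They asked whether $\mcal{M}_k(f)$ is nevertheless semialgebraic \cite[Section~5]{SOP11}. Their game is degenerate, and all its CEs have the same costs. It therefore leaves open the question suggested by \cite{NT}: {\it can (\ref{eq:main}) be solved exactly when $f$ is generic?} The recent hardness results \cite{ADFGSZ1,ADFGSZ2} concern a different problem, that of finding one approximate CE. The following example shows the obstruction that we find.

\begin{example}\label{ex:intro}
Three players choose $x,y\in[-b/2,b]$ and $z\in[0,1]$. Up to quadratic terms that do not involve a player's own variable, their costs are
\[
\tfrac12(x+\beta-z)^2,\qquad \tfrac12(y+\beta-1+z)^2,\qquad \tfrac12\tau z^2-(x-y)z .
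\]
For suitable small $b,\beta,\tau>0$ and suitable remaining terms (see Section~\ref{ssc:three}), the only optimal CE is concentrated on an infinite sequence
\[
(u_0,u_1,1),\quad (u_2,u_1,0),\quad (u_2,u_3,1),\quad (u_4,u_3,0),\quad\ldots,
\]
where $b=u_0>u_1>u_2>\cdots>0$. Each atom makes one recommendation in the preceding atom acceptable. An infinite chain of this kind remains optimal under every small perturbation of the coefficients.
\end{example}

\subsection*{Contributions}

The main result is the following classification. A game is called {\it strongly convex} if $\pt^2f_i/\pt x_i^2>0$ on the whole cube for every $i$.

\begin{theorem}\label{tm:main}
Let $N\ge2$ and $d\ge1$.
\begin{itemize}
\item[(i)] Suppose $d=1$ or $(N,d)=(2,2)$. For every $f\in\mcal{G}_{N,d}$ outside an algebraic hypersurface, (\ref{eq:main}) has a finitely supported minimizer, $\val(f)$ is algebraic over $\Q(f)$, and $\mcal{M}_2(f)$ is semialgebraic.
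\item[(ii)] In all other cases there is a nonempty open set $\mcal{U}\subseteq\mcal{G}_{N,d}$ of strongly convex games with the following properties.
\begin{itemize}
\item[(a)] For every $f\in\mcal{U}$, the minimizer of (\ref{eq:main}) is unique and has infinitely many atoms.
\item[(b)] Let $\mathbb{F}\subseteq\re$ be a countable field. For almost every $f\in\mcal{U}$, the number $\val(f)$ is transcendental over $\mathbb{F}(f)$.
\item[(c)] For almost every $f\in\mcal{U}$, the set $\mcal{M}_k(f)$ is not semialgebraic, where $k=2$ if $N\ge3$ and $k=4$ if $N=2$.
\end{itemize}
\end{itemize}
\end{theorem}

By part (c), the answer to the question in \cite{SOP11} is negative on a set of quadratic games of positive measure. Part (b) has the following consequence.

\begin{corollary}\label{cor:sdp}
In case (ii), for almost every $f\in\mcal{U}$, no semidefinite program and no polynomial optimization problem with data algebraic over $\mathbb{F}(f)$ has optimal value $\val(f)$.
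\end{corollary}

For these games the relaxations of \cite{SPO} are inexact at every order. The corollary also allows the programs to depend on the game. So Lagrange multiplier expressions, or cuts at algebraic points as in \cite{NT}, cannot restore finite convergence. Auxiliary numbers chosen independently of $f$ can be put into $\mathbb{F}$.

Several ingredients have precedents. Chains as in Example~\ref{ex:intro} resemble Rubinstein's electronic mail game \cite{Rubinstein} and the infinitely supported extreme belief distributions in \cite{ABST}. We certify optimality by a Bellman equation; for the smoothness of such equations see \cite{Santos}. Transcendence comes from a function field version of Eisenstein's theorem on algebraic series. Part (i) uses finite exchanges of mass, an idea from optimal transport \cite{BG}.

Section~\ref{sc:pre} contains preliminaries. Section~\ref{sc:cascade} studies the chains and their Bellman equations. Sections~\ref{sc:open} and \ref{sc:quad} prove parts (ii) and (i) of Theorem~\ref{tm:main}. Section~\ref{sc:conc} discusses what remains open. The Appendix contains the power series argument.

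\section{Preliminaries}\label{sc:pre}

\subsection*{Notation}
An affine change of each variable preserves degrees, so we may use any box $X=X_1\times\cdots\times X_N$ of compact intervals. Polynomials of bounded degree are {\it close} if their coefficients are close. Analytic means real analytic. For a measure $\mu$ and a function $g$, the symbol $(x_i)_*(g\mu)$ denotes the image of the signed measure $g\,d\mu$ under the coordinate $x_i$.

\subsection{Optimality conditions for CEs}

A measure $\mu$ is a CE if and only if, for each $i$, almost every recommendation $x_i$ minimizes the conditional expected cost of player $i$; see \cite[Corollary~2.14]{SPO}. Suppose the game is strongly convex, and let $g_i$ be a positive constant multiple of $\pt f_i/\pt x_i$. First order conditions then characterize the minimizers. Hence $\mu$ is a CE if and only if, for each $i$,
\begin{equation}\label{eq:foc}
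(x_i)_*(g_i\mu)\quad\text{is}\quad
\begin{cases}
\ \ge0 & \text{at the left endpoint of } X_i,\\
\ =0 & \text{on the interior of } X_i,\\
\ \le0 & \text{at the right endpoint of } X_i.
\end{cases}
\end{equation}
Let $\CE(g)$ be the set of probability measures satisfying (\ref{eq:foc}). For a polynomial $\Theta$, let $\val(g,\Theta)$ be the minimum of $\int\Theta\,d\mu$ over $\CE(g)$.

\begin{lemma}\label{lm:dual}
Let $a_i:X_i\to\re$ be bounded Borel functions, nonnegative at the left endpoint and nonpositive at the right endpoint. Suppose
\[
L\coloneqq\Theta-\gamma-\sum\nolimits_i a_i(x_i)g_i\ \ge\ 0\quad\text{on } X .
\]
Then $\int\Theta\,d\mu\ge\gamma$ for all $\mu\in\CE(g)$. Equality holds if and only if $\mu$ is concentrated on $\{L=0\}$ and each $(x_i)_*(g_i\mu)$ vanishes at the endpoints where $a_i\ne0$.
\end{lemma}
\begin{proof}
By (\ref{eq:foc}), each $\int a_ig_i\,d\mu$ is a sum of two nonnegative endpoint terms. Now integrate $L$.
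\end{proof}

\subsection{Algebraic numbers and functions}

We use the following case of the Tarski--Seidenberg theorem \cite{BCR}. If a subset of $\re$ is defined by a first order formula with coefficients algebraic over a field $\mathbb{F}\subseteq\re$, then its infimum, when finite, is algebraic over $\mathbb{F}$. So Corollary~\ref{cor:sdp} follows from Theorem~\ref{tm:main}(b). Also, the CEs with at most $n$ atoms are described by a first order formula over $\Q(f)$. Hence $\val(f)$ is algebraic over $\Q(f)$ whenever (\ref{eq:main}) has a finitely supported minimizer.

We also use Richter's theorem \cite{Richter}. Given a measure and $n$ integrable functions, there is a measure with at most $n$ atoms that has the same $n$ integrals. The atoms can be taken in any prescribed set of full measure.

An analytic function $F(z)$ on a connected open set is {\it algebraic of degree at most $n$} if $P(z,F(z))\equiv0$ for a nonzero real polynomial $P$ of degree at most $n$. It is {\it transcendental} if there is no such $n$.

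\begin{lemma}\label{lm:gram}
Let $F(z,\omega)$ be analytic on a product $Z\times\Omega$ of connected open sets. Either $F(\cdot,\omega)$ is transcendental for almost every $\omega$, or there is an $n$ such that $F(\cdot,\omega)$ is algebraic of degree at most $n$ for every $\omega$.
\end{lemma}
\begin{proof}
Let $G_n(\omega)$ be the Gram matrix of the functions $z^\alpha F(z,\omega)^l$, $|\alpha|+l\le n$, in $L^2$ of a closed ball contained in $Z$. Its determinant is analytic in $\omega$. It vanishes exactly when $F(\cdot,\omega)$ is algebraic of degree at most $n$. Either some $\det G_n$ vanishes identically, or all their zero sets have measure zero.
\end{proof}

\section{Cascades and their Bellman equations}\label{sc:cascade}

We call the chains of Example~\ref{ex:intro} {\it cascades}. Each atom links a recommendation $u$ of one player to a recommendation $v$ of another. The atoms are of $p$ types, which recur cyclically. An atom of type $j$ has cost $\theta_j(u,v)$. It enters the first order conditions at $u$ and at $v$ with weights $A_j(u,v)$ and $B_j(u,v)$. This section studies that structure without reference to a game.

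\subsection{Analytic solutions}

Fix $p$ and a degree bound $D$, and read the index $j$ modulo $p$. A {\it datum} is a tuple $\Delta=(\theta_j,A_j,B_j)_j$ of polynomials in $(u,v)$ of degree at most $D$. The datum $\Delta-\gamma$ is obtained by subtracting the constant $\gamma$ from every $\theta_j$. For functions $V_j$ of one variable, put
\[
E_j(u,v)\coloneqq\theta_j(u,v)-A_j(u,v)V_j(u)+B_j(u,v)V_{j+1}(v).
\]
We look for $V_j$ and $T_j$ satisfying the Bellman equations
\begin{equation}\label{eq:bellman}
E_j(u,T_j(u))=0,\qquad \pt_vE_j(u,T_j(u))=0 .
\end{equation}
A datum is {\it centered} if no $\theta_j$ has a constant or linear term. Fix $h>0$. A centered datum is {\it basic} if each $\theta_j$ has quadratic part $h(u^2+v^2)$ and
\[
A_j(0)>0,\qquad B_j(0)\ge0,\qquad \prod\nolimits_jB_j(0)=0 .
\]

\begin{prop}\label{pr:ift}
Let $K$ be a compact set of basic data. There are $r>0$, an open set $\mcal{N}\supseteq K$ of data, and analytic solutions $V_j(u;\Delta)$, $T_j(u;\Delta)$ of (\ref{eq:bellman}) on $(-2r,2r)\times\mcal{N}$, such that on $[-r,r]^2$
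\begin{equation}\label{eq:gain}
|T_j|<r,\qquad \pt_v^2E_j>0,\qquad A_j>0,\qquad \prod\nolimits_j\frac{\max|B_j|}{\min A_j}<1 .
\end{equation}
In particular $E_j\ge0$ on $[-r,r]^2$, with equality exactly when $v=T_j(u)$. If $\Delta$ is centered, then $V_j=O(u^2)$ and $T_j(0)=0$.
\end{prop}

\begin{proof}
For $s>0$, let $\Delta^s$ consist of $s^{-2}\theta_j(su,sv)$, $A_j(su,sv)$ and $B_j(su,sv)$. As $s\to0$, it converges uniformly on $K$ to $\Delta^0=(h(u^2+v^2),A_j(0),B_j(0))_j$.

Let $\mcal{H}$ be the Banach space of bounded holomorphic functions on the unit disc that are real on the real axis. The left sides of (\ref{eq:bellman}) define a map of $(V,T,\Delta)$ into $\mcal{H}^{2p}$. It is analytic where all $\|T_j\|<1/2$, as one sees by expanding $V_{j+1}\circ T_j$ and $V_{j+1}'\circ T_j$ in powers of $T_j$. For the datum $\Delta^0$, it vanishes at $V_j=hu^2/A_j(0)$, $T_j=0$. There its derivative in $(V,T)$ is block triangular, with diagonal blocks
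\[
\dot V\mapsto\big(-A_j(0)\dot V_j+B_j(0)\dot V_{j+1}(0)\big)_j,\qquad
\dot T\mapsto\Big(2h\Big(1+\frac{B_j(0)}{A_{j+1}(0)}\Big)\dot T_j\Big)_j .
\]
Both blocks are invertible, the first because some $B_j(0)$ is zero. The analytic implicit function theorem gives a solution near each $\Delta^0$. By local uniqueness these agree on a neighborhood of the compact set $\{\Delta^0:\Delta\in K\}$. On a smaller neighborhood, (\ref{eq:gain}) holds with $r=1/2$.

For centered data, the map preserves the closed subspace $(u^2\mcal{H})^p\times(u\mcal{H})^p$, and the derivative above is invertible on it. After shrinking the neighborhood again, uniqueness puts the solution in this subspace. Finally fix $s$ so small that $\Delta^s$ lies in the neighborhood for all $\Delta\in K$, and undo the scaling.
\end{proof}

Suppose $\Delta\in\mcal{N}$ is centered and each $\theta_j$ has quadratic part $h(u^2+v^2-2\lmd uv)$. The lowest order terms of (\ref{eq:bellman}) give
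\begin{equation}\label{eq:second}
T_j'(0)=\frac{2h\lmd}{\pt_v^2E_j(0)},\qquad
V_j(u)=\frac{h\,(1-\lmd T_j'(0))}{A_j(0)}\,u^2+O(u^3).
\end{equation}

\subsection{The cascade}

Let $\Delta\in\mcal{N}$ and $0<b<r$. The pair $(\Delta,b)$ is {\it admissible} if there is $\delta\in(0,b/2)$ such that, for all $j$ and all $u\in[-\delta,b]$,
\[
-\delta<T_j(u)<b,\qquad T_j'(u)>0,\qquad B_j(u,T_j(u))>0 .
\]
This is an open condition. For an admissible pair, put $u_0=b$ and $u_k=T_k(u_{k-1})$. Define masses $m_k>0$, $k\ge1$, by
\begin{equation}\label{eq:mass}
m_{k+1}A_{k+1}(u_k,u_{k+1})=m_kB_k(u_{k-1},u_k),\qquad \sum\nolimits_k m_k=1 .
\end{equation}
By (\ref{eq:gain}) they decay geometrically, locally uniformly in $\Delta$. The {\it cascade} of $(\Delta,b)$ is the tuple of measures $\mu_j=\sum_{k\equiv j}m_k\delta_{(u_{k-1},u_k)}$.

\begin{lemma}\label{lm:cascade}
Let $(\Delta,b)$ be admissible.
\begin{itemize}
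\item[(i)] The cascade has infinitely many atoms.
\item[(ii)] It is the only tuple of measures $\mu_j$ on the graphs of $T_j|_{[-r,r]}$, of total mass one, such that $u_*(A_j\mu_j)-v_*(B_{j-1}\mu_{j-1})$ is zero for $j\ne1$ and is a multiple of $\delta_b$ for $j=1$.
\item[(iii)] For $(\Delta',c)$ close to $(\Delta,V_1(b;\Delta))$, the equation
\begin{equation}\label{eq:root}
V_1(b;\Delta'-\gamma)=c
\end{equation}
has a unique solution $\gamma=\gamma(\Delta',c)$ near $0$. It is analytic, and $(\Delta'-\gamma,b)$ is admissible.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The map $T_p\circ\cdots\circ T_1$ is injective on $[-\delta,b]$ and does not take the value $b$. So $u_0,u_p,u_{2p},\ldots$ are distinct.

(ii) The cascade has this property by (\ref{eq:mass}). Conversely, put $\nu_j=u_*(A_j\mu_j)$ and $\mcal{T}_j\nu=(T_j)_*((B_j/A_j)\nu)$, where the quotient is evaluated on the graph of $T_j$. Then $\nu_{j+1}=\mcal{T}_j\nu_j$ for $1\le j<p$, and $(I-\mcal{T}_p\cdots\mcal{T}_1)\nu_1$ is a multiple of $\delta_b$. By (\ref{eq:gain}), $\mcal{T}_p\cdots\mcal{T}_1$ is a contraction in total variation. So the tuple is determined up to a scalar.

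(iii) Let a dot denote $\pt/\pt\gamma$. From (\ref{eq:bellman}) we get $A_k\dot V_k(u_{k-1})-B_k\dot V_{k+1}(u_k)=-1$ at $(u_{k-1},u_k)$. Multiply by $m_k$ and sum. By (\ref{eq:mass}) the sum telescopes to $m_1A_1(b,u_1)\dot V_1(b)=-1$. So the implicit function theorem applies.
\end{proof}

\begin{lemma}\label{lm:adm}
Let $\Delta(\lmd,\beta)$ be a polynomial family of centered data with $\Delta(0,0)\in K$. Suppose each $\theta_j$ has quadratic part $h(u^2+v^2-2\lmd uv)$, and $B_j(u,v)>0$ whenever $\beta>0$ and $0\le v\le u$. For each small $\lmd>0$, the pair $(\Delta(\lmd,\beta),b)$ is admissible for all sufficiently small $\beta,b>0$. Moreover $u_0>u_1>\cdots>0$.
\end{lemma}
\begin{proof}
By (\ref{eq:second}), we have $0<T_j'<1/2$ on $[-b,b]$ for such parameters. Since $T_j(0)=0$, the function $B_j(u,T_j(u))$ is positive on $[0,b]$. It is therefore positive on $[-\delta,b]$ for small $\delta$. The other claims follow from the bounds on $T_j'$.
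\end{proof}

\subsection{Transcendence}

\begin{prop}\label{pr:trans}
Let $\Delta(\lmd,\omega)\in\mcal{N}$ be an analytic family, where $|\lmd|<\eta$ and $\omega$ ranges over a connected open set $\Omega$. Suppose that, for one $\omega^*\in\Omega$ and all $j$, the polynomials $A_j,B_j$ do not depend on $\lmd$ and
\[
\theta_j=\phi(u)^2+\phi(v)^2-2\lmd\phi(u)\phi(v),\qquad B_j(0)=0\ne\pt_vB_j(0),
\]
where $\phi$ is a fixed polynomial with $\phi(0)=0\ne\phi'(0)$. Then the following holds for almost every $(b,\omega)\in(0,r)\times\Omega$. If $(\Delta(\lmd_0,\omega),b)$ is admissible and $c_0=V_1(b;\Delta(\lmd_0,\omega))$, then the function $(\lmd,c)\mapsto\gamma(\Delta(\lmd,\omega),c)$ is transcendental near $(\lmd_0,c_0)$.
\end{prop}

\begin{proof}
Apply Lemma~\ref{lm:gram} to the function $\lmd\mapsto V_1(u;\Delta(\lmd,\omega))$ with parameters $(u,\omega)$. At $\omega^*$, take $\phi(u),\phi(v)$ as new coordinates. This preserves (\ref{eq:bellman}), so Theorem~\ref{tm:growth} excludes the second alternative of the lemma. Hence $\lmd\mapsto V_1(b;\Delta(\lmd,\omega))$ is transcendental for almost every $(b,\omega)$.

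Fix such a pair, and suppose $P(\lmd,c,\gamma(\Delta(\lmd,\omega),c))\equiv0$ with $P\ne0$. By (\ref{eq:root}),
\[
P\big(\lmd,\,V_1(b;\Delta(\lmd,\omega)-\gamma),\,\gamma\big)=0\qquad\text{for all $(\lmd,\gamma)$ near $(\lmd_0,0)$}.
\]
So $\lmd\mapsto V_1(b;\Delta(\lmd,\omega)-\gamma)$ is algebraic for all but finitely many small $\gamma$. By Lemma~\ref{lm:gram} it is also algebraic for $\gamma=0$, a contradiction.
\end{proof}

The datum at $\omega^*$ need not come from a convex game. This freedom is used in Section~\ref{ssc:two}.

\section{Open sets of games with transcendental values}\label{sc:open}

We now realize cascades as optimal CEs. Throughout this section, all polynomials have degree at most $D=d+4$.

\subsection{Three or more players with quadratic costs}\label{ssc:three}

Write $(x,y,z)=(x_1,x_2,x_3)$ and take $X=[-b/2,b]^2\times[0,1]^{N-2}$. Let
\begin{gather*}
g_1^0=x+\beta-z,\qquad g_2^0=y+\beta-1+z,\qquad g_3^0=\tau z-x+y,\\
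g_i^0=x_i+1\quad(i>3),\qquad\quad \theta_\lmd=x^2+y^2-2\lmd xy+z(1-z).
\end{gather*}
For $g$ close to $g^0$, condition (\ref{eq:foc}) for $i>3$ says that $x_i=0$ almost surely. So we restrict all functions to that face. To $(g,\theta)$ we attach the datum $\Delta(g,\theta)$ with $p=2$ given by
\[
(\theta_1,A_1,B_1)=(\theta,-g_1,g_2)\big|_{(u,v,1)},\qquad
(\theta_2,A_2,B_2)=(\theta,-g_2,g_1)\big|_{(v,u,0)} .
\]
For $(g^0,\theta_\lmd)$, both triples equal $(u^2+v^2-2\lmd uv,\ 1-\beta-u,\ \beta+v)$. This datum is basic for $\lmd=\beta=0$, with $h=1$. Let $K$ consist of that one datum.

Fix a small $\lmd_0>0$. By Lemma~\ref{lm:adm} and (\ref{eq:second}), for all sufficiently small $\beta,b>0$ the pair $(\Delta(g^0,\theta_{\lmd_0}),b)$ is admissible and
\begin{equation}\label{eq:ends}
V_j(-b/2)<b^2/2<V_j(b)\qquad(j=1,2).
\end{equation}
Proposition~\ref{pr:trans} applies with $\omega=\beta$, $\omega^*=0$ and $\phi(u)=u$. Fix $(b,\beta)$ outside its exceptional set, and put $c_0=V_1(b)$. Since the $u_k$ decrease, we can also fix $\tau>0$ with
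\begin{equation}\label{eq:tau}
\sum\nolimits_{k\text{ odd}}m_k(\tau-u_{k-1}+u_k)\ <\ 0\ <\ \sum\nolimits_{k\text{ even}}m_k(u_{k-1}-u_k).
\end{equation}

\begin{prop}\label{pr:three}
Let $(g,\theta,c)$ be close to $(g^0,\theta_{\lmd_0},c_0)$, and let $\Theta=\theta+cg_1+\frac12b^2g_2$. Then $\val(g,\Theta)=\gamma(\Delta(g,\theta),c)$. The minimizer is unique and has infinitely many atoms.
\end{prop}

\begin{proof}
Let $\gamma=\gamma(\Delta(g,\theta),c)$, and use the functions $V_j,E_j$ and the cascade of the datum $\Delta(g,\theta)-\gamma$. Put
\[
a_1(x)=c-V_1(x),\qquad a_2(y)=b^2/2-V_2(y),\qquad a_3=0 .
\]
Then $a_1(b)=0$ by (\ref{eq:root}). By (\ref{eq:ends}) and continuity, $a_1(-b/2)>0$ and $a_2(-b/2)>0>a_2(b)$. The function in Lemma~\ref{lm:dual} is
\[
L=\theta-\gamma+V_1(x)g_1+V_2(y)g_2 .
\]
It equals $E_1(x,y)$ for $z=1$ and $E_2(y,x)$ for $z=0$. It is strictly concave in $z$, because $\pt_z^2L$ is close to $-2$. So $L\ge0$, and it vanishes only on the graphs of $T_1$ and $T_2$ in these two faces.

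Let $\mu$ have mass $m_k$ at $(u_{k-1},u_k,1)$ for odd $k$, and at $(u_k,u_{k-1},0)$ for even $k$. By (\ref{eq:mass}), $y_*(g_2\mu)=0$ and $x_*(g_1\mu)$ is a negative multiple of $\delta_b$. Condition (\ref{eq:foc}) holds for the third player by (\ref{eq:tau}) and continuity. So $\mu\in\CE(g)$, and by Lemma~\ref{lm:dual} it is a minimizer with value $\gamma$. By the equality case of that lemma, every minimizer satisfies the conditions in Lemma~\ref{lm:cascade}(ii). It therefore equals $\mu$, which has infinitely many atoms by Lemma~\ref{lm:cascade}(i).
\end{proof}

Put $\Theta_{\lmd,c}=\theta_\lmd+cg_1^0+\frac12b^2g_2^0$. Choose quadratics $F_i$ with $\pt F_i/\pt x_i=g_i^0$. Since $N\ge3$, every monomial of $\Theta_{\lmd,c}-\sum_iF_i$ misses some variable $x_i$, and we add it to the corresponding $F_i$. This gives strongly convex quadratic games $f(\lmd,c)$, affine in $(\lmd,c)$, with gradients $g^0$ and social cost $\Theta_{\lmd,c}$. For an arbitrary game $f$, put $g(f)=(\pt f_i/\pt x_i)_i$ and $\Theta(f)=\sum_if_i$.

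\subsection{Two players with cubic costs}\label{ssc:two}

Here the cascade winds around the four points $(\pm1,\pm1)$. We first use a quartic objective, and then replace it by a cubic social cost. Take $X=[-3/2,1+b]\times[-2,2]$ and
\begin{equation}\label{eq:twodata}
\begin{aligned}
g_1&=\rho x-y+\eps x^2,\\
g_2&=y-(1+\beta)x+\eps\,(y^2-2\lmd'x^2-\eps xy),\\
\theta_\lmd&=(x^2-1)^2+(y^2-1)^2-2\lmd(x^2-1)(y^2-1)-\eps xy^3 .
\end{aligned}
\end{equation}
To any $(g,\theta)$ we attach a datum $\Delta(g,\theta)$ with $p=4$. It is obtained by the following substitutions, with $\theta_j=\theta(x,y)$.
\[
\begin{array}{c|c|c|c}
j&(x,y)&A_j&B_j\\ \hline
1&(1+u,\ 1+v)&-g_1&-g_2\\
2&(-1-v,\ 1+u)&g_2&-g_1\\
3&(-1-u,\ -1-v)&g_1&g_2\\
4&(1+v,\ -1-u)&-g_2&g_1
\end{array}
\]
For (\ref{eq:twodata}) with $\eps=0$, each $\theta_j$ has the form in Proposition~\ref{pr:trans} with $\phi(u)=2u+u^2$, and
\begin{align*}
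A_1=A_3&=1+v-\rho(1+u), & B_1=B_3&=u-v+\beta(1+u),\\
A_2=A_4&=1+u+(1+\beta)(1+v), & B_2=B_4&=1+u+\rho(1+v).
\end{align*}
The data with $\lmd=\beta=\eps=0$ and $-1\le\rho\le1/2$ are basic, with $h=4$. Let them form $K$.

Fix a small $r'<\min(r,1/2)$. Call the intervals $[\pm1-r',\pm1+r']$ {\it blocks}. For a datum in $\mcal{N}$, define functions $e_1,e_2$ that vanish outside the blocks by
\[
e_1(1+u)=-V_1(u),\quad e_2(1+u)=V_2(u),\quad e_1(-1-u)=V_3(u),\quad e_2(-1-u)=-V_4(u),
\]
where $|u|\le r'$. Using the datum $\Delta(g,\theta)-\gamma$, put
\begin{equation}\label{eq:L}
L=\theta-\gamma-e_1(x)g_1-e_2(y)g_2 .
\end{equation}
By the table, $L$ equals $E_1,\ldots,E_4$ on the four products of blocks.

\begin{lemma}\label{lm:off}
Let $r'$ be small. If $\gamma$ is small and $(g,\theta)$ is close to (\ref{eq:twodata}) with $\rho=1/2$ and $\lmd=\beta=\eps=0$, then $L>0$ on the rest of $[-2,2]^2$.
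\end{lemma}

\begin{proof}
The function $L$ depends continuously on $(g,\theta,\gamma)$ in the supremum norm. So it suffices to prove $L\ge r'^2/2$ at the stated parameters and $\gamma=0$. If neither coordinate is in a block, then $L=\theta\ge2r'^2$.

Suppose one coordinate lies in the block carrying $V_j$, with local coordinate $u$, and the other has distance $t>r'$ from $\{\pm1\}$. Then $\theta\ge\phi(u)^2+t^2$ and $L=\theta-V_j(u)G$, where $G=\pm g_i$. At the nearest of the points $(\pm1,\pm1)$, the value of $G$ is $A_j(0)$ or $-B_{j-1}(0)$. Hence $G\le A_j(0)+Ct$. By (\ref{eq:second}), $0\le V_j(u)\le\phi(u)^2/A_j(0)+Cr'^3$. Therefore $L\ge t^2-C'r'^2t\ge r'^2/2$, where the constants $C,C'$ do not depend on $r'$.
\end{proof}

We now choose the parameters, all within the range allowed by Lemma~\ref{lm:off}. Fix a small $\lmd_0>0$ and set $\lmd=\lmd'=\lmd_0$. For $\rho=1/2$, $\eps=0$ and small $\beta,b>0$, Lemma~\ref{lm:adm} and (\ref{eq:second}) give admissibility and $V_1(b)>0$. Both properties persist on a nonempty open set of $(b,\beta,\eps,\rho)$ with $b<r'$ and $0<\eps<\lmd_0$. We may assume that, on this set,
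\begin{equation}\label{eq:yint}
\pt_xg_1>0,\quad \pt_yg_2>0\quad\text{on }X,\qquad g_2(x,-2)<0<g_2(x,2)\quad\text{on }X_1 .
\end{equation}

Proposition~\ref{pr:trans} applies with $\omega=(\beta,\eps,\rho)$ and $\omega^*=(0,0,-1)$, since every $B_j$ equals $u-v$ there. We apply it twice: to the family with $\lmd'=\lmd$, and to the family with $\lmd'=\lmd_0$. Fix $(b,\beta,\eps,\rho)$ in our open set and outside both exceptional sets. Let $g^0$ be the resulting gradients for $\lmd'=\lmd_0$, let $c_0=V_1(b)>0$, and put $\Theta_{\lmd,c}=\theta_\lmd+cg_1^0$.

\begin{prop}\label{pr:two}
Let $(g,\theta,c)$ be close to $(g^0,\theta_{\lmd_0},c_0)$, and let $\Theta=\theta+cg_1$. Then $\val(g,\Theta)=\gamma(\Delta(g,\theta),c)$. The minimizer is unique and has infinitely many atoms.
\end{prop}

\begin{proof}
Take $\gamma=\gamma(\Delta(g,\theta),c)$, $a_1=c+e_1$ and $a_2=e_2$ in Lemma~\ref{lm:dual}. Then $a_1(1+b)=0$, $a_1(-3/2)=c>0$ and $a_2(\pm2)=0$. The function $L$ is (\ref{eq:L}). It is nonnegative and vanishes only on the graphs of the $T_j$.

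Place the cascade in $X$ according to the table, and call the resulting measure $\mu$. By (\ref{eq:mass}), $y_*(g_2\mu)=0$ and $x_*(g_1\mu)$ is a negative multiple of $\delta_{1+b}$. So $\mu\in\CE(g)$. Lemmas~\ref{lm:dual} and \ref{lm:cascade} finish the proof as before.
\end{proof}

It remains to lower the degree. Take (\ref{eq:twodata}) with $\lmd'=\lmd$, and let $\ell(x)=(x+\frac32)(x-1-b)$. For constants $q_0,q_1$, put
\begin{equation}\label{eq:S}
S=\theta_\lmd+cg_1-\frac{\ell(x)}{\eps}\,g_1-\Big(\frac{y^2}{\eps}-q_1y-q_0\Big)g_2 .
\end{equation}
The quartic terms cancel, so $S$ is cubic. With $G=\pt_xg_2=-(1+\beta)-4\eps\lmd x-\eps^2y$, we compute
\[
\pt_x\pt_yS=\frac{\ell'(x)+2(1+\beta)y}{\eps}+q_1(G-\eps^2y)-\eps^2q_0 .
\]
This equals $\pt_yg_1+wG=-1+wG$ if we take
\[
w=\frac{2(1+\beta)}{\eps^3}-\frac1{\lmd\eps^2},\qquad q_1=w+\frac1{2\lmd\eps^2},
\]
and choose $q_0$ to match the constant terms. Note that $w>0$ when $\eps<\lmd$.

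Choose cubics $F_1,F_2$ with $\pt_xF_1=g_1$ and $\pt_yF_2=wg_2$. The mixed derivative of $S-F_1-F_2$ vanishes, so this polynomial has the form $H_1(x)+H_2(y)$. Put
\[
f(\lmd,c)=\big(F_1+H_2(y),\ F_2+H_1(x)\big).
\]
For $(\lmd,c)$ near $(\lmd_0,c_0)$, this is a strongly convex cubic game with social cost $S$. Its coefficients are rational functions of $(\lmd,c)$.

The last two terms of (\ref{eq:S}) integrate to zero against every CE. For the first, this follows from (\ref{eq:foc}), because $\ell$ vanishes at both endpoints of $X_1$. For the second, (\ref{eq:foc}) and (\ref{eq:yint}) show that no CE has mass on $y=\pm2$. Both arguments apply to all nearby games. So freeze $w,q_0,q_1$ at their values for $(\lmd_0,c_0)$, and for an arbitrary game $f$ put
\[
g(f)=\Big(\pt_xf_1,\ \frac{\pt_yf_2}{w}\Big),\qquad
\Theta(f)=f_1+f_2+\frac{\ell}{\eps}\,g_1(f)+\Big(\frac{y^2}{\eps}-q_1y-q_0\Big)g_2(f).
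\]

\subsection{Proof of Theorem~\ref{tm:main}(ii)}

Use Section~\ref{ssc:three} if $N\ge3$ and Section~\ref{ssc:two} if $N=2$. Transfer all games to $[0,1]^N$ by a fixed affine change of variables. Let $\mcal{U}$ be a small ball in $\mcal{G}_{N,d}$ around $f^0=f(\lmd_0,c_0)$.

The linear map $f\mapsto(g(f),\Theta(f))$ sends $f^0$ to $(g^0,\Theta_{\lmd_0,c_0})$. For $f\in\mcal{U}$, problem (\ref{eq:main}) is the same as minimizing $\int\Theta(f)\,d\mu$ over $\CE(g(f))$. So Propositions~\ref{pr:three} and \ref{pr:two} give (a). They also show that $\val(g,\Theta)$ is analytic near $(g^0,\Theta_{\lmd_0,c_0})$, and hence that $\val(f)$ is analytic on $\mcal{U}$. By our choice of parameters, both functions
\begin{equation}\label{eq:twofun}
(\lmd,c)\mapsto\val(f(\lmd,c)),\qquad (\lmd,c)\mapsto\val(g^0,\Theta_{\lmd,c})
\end{equation}
are transcendental.

(b) Suppose $P(f,\val(f))\equiv0$ on $\mcal{U}$ for a nonzero polynomial $P$. For almost every small $f'\in\mcal{G}_{N,d}$, the polynomial $P(f^0+f',\cdot)$ is nonzero. For such $f'$, the function $(\lmd,c)\mapsto\val(f(\lmd,c)+f')$ is algebraic. By Lemma~\ref{lm:gram} it is algebraic for $f'=0$ as well, which contradicts (\ref{eq:twofun}). So, for every $P\ne0$, the zero set of the analytic function $P(f,\val(f))$ has measure zero. There are countably many $P$ with coefficients in $\mathbb{F}$. Outside the union of their zero sets, $\val(f)$ is transcendental over $\mathbb{F}(f)$.

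(c) By (\ref{eq:twofun}) and Lemma~\ref{lm:gram}, the function $(\lmd,c)\mapsto\val(g(f),\Theta_{\lmd,c})$ is transcendental for almost every $f\in\mcal{U}$. The polynomials $\Theta_{\lmd,c}$ have degree at most $k$ and are affine in $(\lmd,c)$. If $\mcal{M}_k(f)$ were semialgebraic, this function would be semialgebraic, hence algebraic. \qed

\section{Two players with quadratic costs}\label{sc:quad}

This section shows that an optimal chain in a nondegenerate two-player quadratic game can be taken to have bounded length.

\begin{theorem}\label{tm:quad}
Let $f\in\mcal{G}_{2,2}$ satisfy
\[
\pt_x^2f_1\cdot\pt_y^2f_2\cdot\big(\pt_x^2f_1\,\pt_y^2f_2-\pt_x\pt_yf_1\,\pt_x\pt_yf_2\big)\ne0 .
\]
There is an integer $n=n(f)$ such that, for every polynomial $\Theta$ of degree at most two, $\int\Theta\,d\mu$ is minimized over $\CE(f)$ by a measure with at most $n$ atoms.
\end{theorem}

The main case is that of a rectangle $X$ with
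\begin{equation}\label{eq:coord}
g_1=\rho x-y,\qquad g_2=\rho y-x,\qquad 0<\rho<1 .
\end{equation}

\subsection{Long paths can be improved}

Assume (\ref{eq:coord}). A {\it path} is a sequence $z_0,\ldots,z_k$ of strategies, belonging alternately to the two players, with the following property. For $0<j<k$, the strategy $z_j$ is interior and $\rho z_j$ lies strictly between $z_{j-1}$ and $z_{j+1}$. Each pair $\{z_j,z_{j+1}\}$ determines a point of $X$, called the $j$th {\it edge}. Repetitions are allowed.

\begin{lemma}\label{lm:path}
Let $k\ge2\rho^{-2}+5$. For every path with $k$ edges, there is a finitely supported signed measure $\sigma$ on $X$, negative only at edges of the path, such that
\[
\sigma(X)=0,\qquad x_*(g_1\sigma)=0,\qquad y_*(g_2\sigma)=0,
\]
and $\int xy\,d\sigma$ is nonzero and of a prescribed sign. The number of atoms of $\sigma$ is bounded in terms of $k$.
\end{lemma}

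\begin{proof}
Let $S_1,S_2$ be the sets of strategies of the two players on the path. Consider three kinds of generators:
\begin{itemize}
\item plus or minus the point mass at an edge;
\item the point mass at a point of $S_1\times S_2$;
\item for $0<j<k$ and $\xi$ near $z_j$, the probability measure under which the owner of $z_j$ plays $\xi$, and the other player mixes $z_{j-1},z_{j+1}$ with mean $\rho\xi$.
\end{itemize}
For each generator $\sigma$, the vector $\big(\sigma(X),\int xy\,d\sigma,\,x_*(g_1\sigma),\,y_*(g_2\sigma)\big)$ lies in $\re^2\times\re^{S_1}\times\re^{S_2}$. By Carath\'eodory's theorem, it suffices to show that these vectors generate the whole space as a convex cone.

Otherwise a nonzero linear functional is nonnegative on all of them. We write its value on the point mass at $\{z_i,z_j\}$, with $i-j$ odd, as
\[
L_{ij}=\pi+\kappa z_iz_j+c_i(z_j-\rho z_i)+c_j(z_i-\rho z_j).
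\]
Then $L_{ij}\ge0$ and $L_{j,j+1}=0$. The value $Q_j(\xi)$ of the functional on a generator of the third kind is a polynomial of degree at most two in $\xi$. It is nonnegative near $z_j$ and vanishes at $z_j$. Computing its leading coefficient gives
\[
Q_j(\xi)=\rho\,C_j(\xi-z_j)^2,\qquad C_j\coloneqq\kappa+\frac{c_{j+1}-c_{j-1}}{z_{j+1}-z_{j-1}}\ \ge\ 0 .
\]

From now on we consider the edges $1\le j\le k-2$. Put $s_j=C_j+C_{j+1}-\kappa$. Adding $L_{j,j+1}-L_{j-1,j}-L_{j+1,j+2}=0$ to $L_{j-1,j+2}$ gives
\begin{equation}\label{eq:rect}
0\le L_{j-1,j+2}=(z_{j-1}-z_{j+1})(z_{j+2}-z_j)\,s_j .
\end{equation}
The formula defining $Q_{j+1}$ makes sense for all real $\xi$ if the weights may be negative. At $\xi=z_{j-1}$, it is an affine combination of $L_{j-1,j}=0$ and $L_{j-1,j+2}$, namely
\[
Q_{j+1}(z_{j-1})=\frac{\rho z_{j-1}-z_j}{z_{j+2}-z_j}\,L_{j-1,j+2}.
\]
We treat $Q_j(z_{j+2})$ in the same way. With $t_j\coloneqq(z_{j-1}-z_j/\rho)/(z_{j-1}-z_{j+1})$, we obtain
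\begin{equation}\label{eq:st}
C_{j+1}=s_jt_j,\qquad C_j=s_j(1-t_{j+1}),\qquad \kappa=s_j(t_j-t_{j+1}).
\end{equation}

Call the $j$th edge {\it central} if $(\rho z_j-z_{j+1})(\rho z_{j+1}-z_j)>0$, that is, if $\rho<z_{j+1}/z_j<1/\rho$. These two factors have the same signs as the first two factors in (\ref{eq:rect}). So $s_j\ge0$ on central edges and $s_j\le0$ on the others. The same sign comparison shows that $t_j>1$ and $t_{j+1}<0$ on a central edge. In particular, two consecutive edges cannot both be central. There are three cases.

{\it Case $\kappa<0$.} Every $s_j$ is positive, so every edge is central. This is impossible.

{\it Case $\kappa=0$.} On central edges $s_j=0$ by (\ref{eq:st}). On the others, $0\ge s_j=C_j+C_{j+1}$. So all $C_j$ vanish, and $c_j$ depends only on the parity of $j$. Then $L$ is an affine function on the plane. It vanishes at three consecutive edges, which are not collinear. Hence the functional is zero, a contradiction.

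{\it Case $\kappa>0$.} Now $s_j\ne0$. On a noncentral edge, (\ref{eq:st}) gives $t_j\le0$ and $t_{j+1}\ge1$. So central and noncentral edges alternate. Let edges $j$ and $j+2$ be central, and put $a=-t_{j+1}>0$, $t=t_{j+2}>1$ and $a'=-t_{j+3}>0$. The two expressions for $C_{j+2}/\kappa$ given by (\ref{eq:st}) yield
\[
\frac{a}{a+t}=\frac{1+a'}{t+a'},\qquad\text{so}\qquad a=\frac{t}{t-1}\,(1+a')>1+a' .
\]
We next bound $a$. By symmetry assume $z_j,z_{j+1}>0$. Then $z_{j+2}<\rho z_{j+1}$. As edge $j+1$ is noncentral, $z_{j+1}>\rho z_{j+2}$, and so $z_{j+3}<\rho z_{j+2}$. As edge $j+2$ is central, this forces $z_{j+2}<0$. Hence
\[
a=\frac{z_{j+1}/\rho-z_j}{z_j-z_{j+2}}<\rho^{-2}.
\]
The positive numbers $-t_{j+1}$ thus start below $\rho^{-2}$ and drop by more than one from each central edge to the next. So there are fewer than $\rho^{-2}+1$ central edges, and $k-2<2\rho^{-2}+3$. This contradicts the choice of $k$.
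\end{proof}

\subsection{Proof of Theorem~\ref{tm:quad}}

{\it Step 1: reductions.} Suppose $\pt_x^2f_1<0$; the case $\pt_y^2f_2<0$ is symmetric. Every CE then has $x\in\{0,1\}$. An optimal CE is a mixture of its conditional laws given $y$. Each of these has at most two atoms and makes $y$ a best response. Apply Richter's theorem to this mixture, preserving the mass, the objective and the two incentive integrals of the first player. This gives an optimal CE with at most eight atoms.

Otherwise the game is strongly convex, with $g_1=x-\alpha_1y+\text{const}$ and $g_2=y-\alpha_2x+\text{const}$. If $\alpha_1\alpha_2<1$, the CE is unique; this is a case of \cite{Neyman,Ui}. Indeed, move a pure Nash equilibrium to the origin. Then (\ref{eq:foc}) gives $\int x^2d\mu\le\alpha_1\int xy\,d\mu$ and $\int y^2d\mu\le\alpha_2\int xy\,d\mu$. By the Cauchy--Schwarz inequality one of the left sides vanishes, and then both do.

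If $\alpha_1\alpha_2>1$, affine changes of $x$ and $y$ lead to (\ref{eq:coord}). The polynomials $1,xy,g_1,g_2,xg_1,yg_2$ then form a basis of the polynomials of degree at most two. Let $\kappa_0$ be the coefficient of $xy$ in $\Theta$ in this basis. Among the optimal CEs, choose one, $\mu$, that minimizes $\int xy\,d\mu$.

{\it Step 2: a random walk.} Call $e\in X$ {\it open for player $i$} if its $i$th coordinate is interior and $g_i(e)\ne0$. For such $e$, take the conditional law of $\mu$ given that coordinate. Restrict it to the set where $g_i$ has the sign opposite to $g_i(e)$, weight it by $|g_i|$, and normalize. Call the result $K_i(e,\cdot)$. By (\ref{eq:foc}), the positive and negative parts of $g_i$ have equal conditional integrals. So $K_i(e,\cdot)$ is defined for $\mu$-almost every open $e$, and
\begin{equation}\label{eq:rev}
|g_i(e)|\,\mu(de)\,K_i(e,de')\quad\text{is symmetric in $e$ and $e'$}.
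\end{equation}
Draw $e_1$ from $\mu$ and apply $K_1,K_2$ alternately, starting with either one. Stop when the current point is not open for the next player. The points $e_1,e_2,\ldots$ are the edges of a path.

{\it Step 3: the walk is short.} Let $k=\lceil2\rho^{-2}+5\rceil$, and suppose the walk reaches $e_k$ with positive probability. Restrict to an event of positive probability on which all the values $|g_i|$ used up to then exceed some $\delta>0$. On this event, by (\ref{eq:rev}), the law of each of $e_1,\ldots,e_k$ is at most a constant times $\mu$.

For each path choose $\sigma$ by Lemma~\ref{lm:path}, with total variation one. Take $\int xy\,d\sigma>0$ if $\kappa_0<0$, and $\int xy\,d\sigma<0$ otherwise. The conditions on $\sigma$ are semialgebraic, so the choice can be made semialgebraic, hence Borel. Let $\bar\sigma$ be the integral of $\sigma$ over the event. For small $t>0$, the measure $\mu+t\bar\sigma$ is nonnegative, and it is a CE by (\ref{eq:foc}). Since $\int\Theta\,d\bar\sigma=\kappa_0\int xy\,d\bar\sigma$, this contradicts the choice of $\mu$. So both walks almost surely stop before $e_k$.

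{\it Step 4: decomposition.} For a stopped walk $(e_1,\ldots,e_m)$, put $w_1=1$ and $w_{l+1}=w_l|g_i(e_l)|/|g_i(e_{l+1})|$, where $K_i$ is the kernel used at that step. Let $\nu=\sum_lw_l\delta_{e_l}$. Let $M$ be the sum over $i=1,2$ of the law of the walk that starts with $K_i$, restricted to the event that $e_1$ is not open for the other player. For $M$-almost every walk, $x_*(g_1\nu)$ and $y_*(g_2\nu)$ vanish on the interiors of the strategy intervals.

Apply (\ref{eq:rev}) $l-1$ times. It shows that, for each $i$, the restricted law of $(e_1,\ldots,e_l)$ weighted by $w_l$ is the law of a walk $(e_l,\ldots,e_1)$ that starts from $\mu$ and stops exactly at its $l$th point. The two values of $i$ give the two choices of the first kernel of that reversed walk. Every walk stops, so summing over $l$ gives $\int\nu\,dM=2\mu$.

Apply Richter's theorem to $M/2$ and the following six functions: the mass of $\nu$, its objective, and the four endpoint values of $x_*(g_1\nu)$ and $y_*(g_2\nu)$. By (\ref{eq:foc}), the result is an optimal CE with at most $6k$ atoms. \qed

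\subsection{Proof of Theorem~\ref{tm:main}(i)}

If $d=1$ and $\prod_i\pt f_i/\pt x_i\ne0$, every player has a strictly dominant strategy. The only CE is then a point mass. For $(N,d)=(2,2)$, Theorem~\ref{tm:quad} gives a finitely supported minimizer, so $\val(f)$ is algebraic over $\Q(f)$. The moments of degree at most two of the CEs with at most $n(f)$ atoms form a compact semialgebraic set. By Theorem~\ref{tm:quad}, it has the same support function as $\mcal{M}_2(f)$. So $\mcal{M}_2(f)$ is its convex hull, which is semialgebraic. \qed

\section{Conclusions and Discussions}\label{sc:conc}

For pure Nash equilibria, generic coefficients lead to finitely many KKT points and to finite convergence of Moment-SOS relaxations \cite{NT}. For the optimal correlated equilibrium with interval strategy sets, generic coefficients guarantee an algebraic value only for linear games and for two-player quadratic games. In every other case the KKT conditions can link infinitely many recommendations, and they do so on an open set of games. Three questions remain.

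\begin{itemize}
\item We do not estimate the size of $\mcal{U}$. It cannot be dense, because games with strictly dominant endpoint strategies contain an open set on which the value is algebraic. It would be useful to know how often cascades occur in random games.

\item Part (a) of Theorem~\ref{tm:main} covers all games in $\mcal{U}$, including those with rational coefficients. Parts (b) and (c) hold almost everywhere and say nothing about a particular rational game. Transcendence for such a game is a question in number theory.

\item The classification assumes one variable per player. We do not know whether Theorem~\ref{tm:quad} extends to two-player quadratic games on boxes of higher dimension.
\end{itemize}

\appendix

\section{Degree growth for the Bellman equations}

\begin{theorem}\label{tm:growth}
Let $A_j,B_j$ be analytic near the origin and independent of $\lmd$, with $A_j(0)\ne0$ and $B_j(0)=0\ne\pt_vB_j(0)$. Let $V_j(u,\lmd)=O(u^2)$ and $T_j(u,\lmd)=O(u)$ be analytic near $(0,0)$ and solve (\ref{eq:bellman}) with $\theta_j=u^2+v^2-2\lmd uv$.
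\begin{itemize}
\item[(i)] For $n\ge2$, the coefficient $V_{j,n}(\lmd)$ of $u^n$ in $V_j$ is a polynomial of degree $n(n+1)/2-1$.
\item[(ii)] There is no $n$ such that $V_1(u,\cdot)$ is algebraic of degree at most $n$ for all small $u$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Rescaling $V_j,A_j,B_j$, we may assume $A_j(0)=1$. By (\ref{eq:bellman}), the point $T_j(u)$ is a critical point, and $V_j(u)$ the corresponding critical value, of
\[
v\mapsto\Phi_j(u,v)\coloneqq\frac{u^2+v^2-2\lmd uv+B_j(u,v)V_{j+1}(v)}{A_j(u,v)} .
\]
For $\lmd\ne0$, substitute $u=w/\lmd$ and $v=ws$. Then
\[
\Phi_j=w^2\sum_{m\ge0}w^m\psi_{j,m}(s),\qquad \psi_{j,0}(s)=\lmd^{-2}-1+(s-1)^2 ,
\]
where each $\psi_{j,m}$ is a polynomial in $s$. The critical point satisfies $2(s-1)=-\sum_{m\ge1}w^m\psi_{j,m}'(s)$. Solving this recursively and substituting gives
\begin{equation}\label{eq:rec}
\lmd^{-m-2}V_{j,m+2}=\psi_{j,m}(1)+R_{j,m}.
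\end{equation}
Here $R_{j,m}$ is a rational linear combination of products of values $\psi_{j,i}^{(l)}(1)$. Each product has at least two factors, and their indices $i\ge1$ add up to $m$.

Put $e_m=m(m+3)/2$. We show by induction, for all $j$ at once, that $V_{j,m+1}$ is a Laurent polynomial in $\lmd$ of degree $e_m$. For $m=1$ we have $V_{j,2}=1-\lmd^2$. Assume the claim up to $m$. Since $B_j(0)=0$, for $1\le i\le m$ we have
\[
\psi_{j,i}(s)=\pt_vB_j(0)\,V_{j+1,i+1}\,s^{i+2}+(\text{terms of degree less than $e_i$ in $\lmd$}).
\]
So $\psi_{j,m}(1)$ has degree exactly $e_m$. Since $e_i+e_{i'}<e_{i+i'}$ for $i,i'\ge1$, the term $R_{j,m}$ has smaller degree. By (\ref{eq:rec}), $V_{j,m+2}$ has degree $e_m+m+2=e_{m+1}$. These Laurent polynomials are analytic at $\lmd=0$, hence polynomials. Finally $e_{n-1}=n(n+1)/2-1$.

(ii) Write $V=V_1$ and suppose there is such an $n$. The Gram matrix $G_n(u)$ in the proof of Lemma~\ref{lm:gram} is then singular for all small $u$. So it has a nonzero kernel vector with entries analytic at $u=0$. This gives a nonzero polynomial $P(Y)\in\re[[u]][\lmd,Y]$ with $P(V)=0$. Take $P$ of least degree in $Y$. Then $P'(V)=u^l(c(\lmd)+O(u))$ for some $l\ge0$ and some $c\ne0$.

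We now follow the classical proof of Eisenstein's theorem. Let $W$ be the Taylor polynomial of $V$ in $u$ of order $l$, and write $V=W+u^lZ$ with $Z=\sum_{m\ge1}Z_m(\lmd)u^m$. Then $P'(W)=u^l(c+O(u))$. Expand $P(W+u^lZ)=0$ in powers of $Z$ and divide by $cu^{2l}$. This gives
\[
Z=\sum_{2i+k\ge2}q_{ik}(\lmd)\,u^iZ^k ,
\]
where the $q_{ik}$ are rational functions. As $P$ has bounded degree in $\lmd$ and $Y$, their degrees (numerator minus denominator) are bounded by a constant $C\ge0$.

We claim $\deg Z_m\le C(2m-1)$. The term with indices $(i,k)$ involves only earlier coefficients. By induction, its contribution to $Z_m$ has degree at most
\[
C+C\big(2(m-i)-k\big)\ \le\ C(2m-1).
\]
So the degrees of the coefficients of $V$ grow at most linearly. This contradicts (i).
\end{proof}

\end{document}
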